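\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\QED}{\;\emph{Q.E.D.}}

\begin{document}
\title{\normalsize\bf THE EXACT WORST-CASE COST OF POOLING SKETCHES\\ WHEN LEVERAGE IS SMALL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large regression can be run on $J$ non-overlapping sketches of $m$ rows each, and the estimates averaged. \citet{leeng} bound the variance of this pooled estimator, relative to least squares on all $n$ rows, by a sample size effect $n/(mJ)$ times a sketching error. How small can the second factor be made by choosing the sketches well? We study average prediction error in homoskedastic regressions whose leverage scores are at most $\ell<m/n$. When $J\ell\le 3/7$, the worst case over designs of all sizes is exactly $(1-\ell)/(1-n\ell/m)$. In effect, each sketch forfeits $n\ell$ rows. The lower bound comes from large designs on which every choice of sketches is asymptotically this bad. It needs no further restriction on $J\ell$. Under normal errors it extends to nonlinear ways of combining the estimates that use $o(K^2)$ bits about the design, where $K$ is the number of regressors. The matching upper bound holds for every design in finite samples. It is attained by drawing the sketches with probability proportional to the product of their Gram determinants, a scheme for which we have no fast algorithm in general.
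\end{abstract}

\section{Introduction}

When a dataset does not fit in memory, a simple remedy is to cut it into pieces, run the regression on each piece, and average the results. The pieces can be handled in parallel, and no new software is needed. But the average is usually less precise than the full sample estimate, even when every row is used. A researcher would like to know whether this loss comes from cutting the data carelessly, or whether it would remain however the data were cut.

\citet{leeng} analyze this estimator as a way to recover the efficiency lost by sketching. Their Theorem 3 concerns $J$ non-overlapping sketches, each with $m$ of the $n$ rows.\footnote{Theorem numbers refer to the arXiv version.} If every sketch is a subspace embedding with distortion $\varepsilon_\sigma$, the variance of the pooled estimator relative to the full sample estimator is at most
\begin{equation}\label{eq:LN}
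\frac{n}{mJ}\cdot\frac1{1-\varepsilon_\sigma}.
\end{equation}
For uniform sampling, they obtain the embedding with probability $1-\delta_\sigma$ from a condition of \citet{bg},
\begin{equation}\label{eq:LNm}
m\ge 6\varepsilon_\sigma^{-2}\,n\ell\,\log(2JK/\delta_\sigma),
\end{equation}
where $K$ is the number of regressors and $\ell$ bounds the leverage scores. Their lower bound, stated for one sketch, lies below the sample size effect $n/m$. It leaves open whether any sketching error has to be paid.

This paper finds the best factor that can replace $1/(1-\varepsilon_\sigma)$ in (\ref{eq:LN}). We keep the homoskedastic model, measure efficiency by average prediction error, and let the sketches depend on the regressors in any way. If $\ell<m/n$ and $J\ell\le3/7$, the best guarantee that depends only on $J$, $m/n$ and $\ell$ is
\begin{equation}\label{eq:main}
\underbrace{\frac{n}{mJ}}_{\text{sample size}}\cdot\underbrace{\frac{1-\ell}{1-n\ell/m}}_{\text{sketching error}}.
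\end{equation}
If $\ell\ge m/n$, no finite guarantee exists. When all rows are used, (\ref{eq:main}) equals $(1-\ell)/(1-J\ell)$. The excess variance is then of order $J\ell$, whereas (\ref{eq:LN}) and (\ref{eq:LNm}) give order $\sqrt{J\ell\log(JK/\delta_\sigma)}$.

The expression itself has appeared in a different role. \citet{ds}, sharpening an expansion in \citet{rn}, obtain the limit $(n-K)/(n-JK)$ for regressors generated from i.i.d.\ entries and a split that ignores them. This is (\ref{eq:main}) with $\ell=K/n$ and $Jm=n$. Their formula describes a typical split of a typical design. We show that it also describes the best split of the worst design.

There are two halves to this statement. Section 3 shows that on certain designs none of the exponentially many splits improves on (\ref{eq:main}), and that a more elaborate pooling rule does not help unless it is given of order $K^2$ bits about the design. Section 4 shows that no design is worse when $J\ell\le3/7$. The second half is the main technical contribution. It is an inequality without an error term, valid for all $n$ and $K$, and it assumes nothing about the regressors beyond full rank and the leverage bound. Section 5 turns the results into a rule for the sketch size.

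\subsection{Motivating Examples}

Suppose first that the regressors are dummies for $K$ groups with $N$ rows each, so that $\ell=1/N$, and let $Jm=n$. Under uniform sampling, a given sketch misses a given group with probability roughly $(1-1/J)^N$. There are $JK$ such pairs, which accounts for the logarithm in (\ref{eq:LNm}). This difficulty is easily avoided. If $J$ divides $N$, we can deal out each group evenly, and the pooled estimator then coincides with the full sample estimator.

Other designs offer no such escape. Let $g=(1+\sqrt5)/2$ and consider the $6\times3$ matrix
\[
X=\begin{pmatrix}0&0&1&1&g&-g\\ 1&1&g&-g&0&0\\ g&-g&0&0&1&1\end{pmatrix}^T .
\]
Its columns are orthogonal and of equal length, and the cosine between any two rows is $\pm1/\sqrt5$. Rescale so that $X^TX=I_3$, and split the rows into two sets of three. The two Gram matrices are $(I_3\pm D)/2$, where $D$ has eigenvalues $\pm(2,-1,-1)/\sqrt5$ whichever split is used. The relative variance of the pooled estimator is $(I_3-D^2)^{-1}$, whose eigenvalues $5$, $5/4$ and $5/4$ average to $5/2$. Here the loss belongs to the design. Our question is how large a loss of this kind can be.

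\section{Pooled Sketches}

Consider the model $y=X\beta+e$, where $X$ is $n\times K$ with singular value decomposition $U\Sigma V^T$. Let $u_i^T$ be the $i$-th row of $U$. Then $\sum_iu_iu_i^T=I_K$, and the leverage scores $\ell_i=\|u_i\|_2^2$ sum to $K$. We write $\ell_{\max}$ for the largest score and $\ell$ for an upper bound on it, so that $K\le n\ell$. For $S\subseteq[n]=\{1,\ldots,n\}$, let
\[
A_S=\sum_{i\in S}u_iu_i^T .
\]
The notation $A\preceq B$ means that $B-A$ is positive semidefinite. The adjugate of $A$ is $\adj A$. It equals $\det(A)A^{-1}$ when $A$ is invertible, and it is positive semidefinite when $A$ is.

\paragraph{Assumption OLS:} $X$ is non-random with rank $K$, $\E[e]=0$, and $\E[ee^T]=\sigma_e^2I_n$ with $\sigma_e>0$.

\paragraph{Assumption SPLIT:} $J\ge2$ and $K\le m\le n/J$. The \emph{split} $\cS=(S_1,\ldots,S_J)$ consists of disjoint subsets of $[n]$ of size $m$. It may be random and may depend on $X$, but it is independent of $e$.

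\medskip
Let $\hat\beta$ be the full sample least squares estimator, let $\tilde\beta_j$ be the least squares estimator from the rows in $S_j$, and let $\bar\beta=J^{-1}\sum_j\tilde\beta_j$. Given a split whose sketches have full rank, the $\tilde\beta_j$ are unbiased and uncorrelated. Hence
\[
\V(\hat\beta)=\sigma_e^2V\Sigma^{-2}V^T,\qquad
\V(\bar\beta|\cS)=\sigma_e^2V\Sigma^{-1}\Gamma(\cS)\Sigma^{-1}V^T,\qquad
\Gamma(\cS)=\frac1{J^2}\sum_{j=1}^JA_{S_j}^{-1}.
\]
The \emph{relative prediction error} of an estimator $\breve\beta$ is $\E\|X(\breve\beta-\beta)\|_2^2/(K\sigma_e^2)$. It equals one for $\hat\beta$. For the pooled estimator it is
\[
\cR(X,\cS)=\frac1K\tr\Gamma(\cS),
\]
which we set to infinity if a sketch is rank deficient. The bound (\ref{eq:LN}) concerns the largest value of $c^T\V(\bar\beta|\cS)c/c^T\V(\hat\beta)c$, which is the largest eigenvalue of $\Gamma(\cS)$. A lower bound on $\cR$ is therefore also a lower bound on that quantity.

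\begin{definition}
For $0<\phi\le1/J$ and $0<\ell<1$, the worst-case cost of pooling is
\[
\cR^*(J,\phi,\ell)=\sup\ \min_{\cS}\ \cR(X,\cS).
\]
The supremum is over all $n,m,K$ with $\max(K,\phi n)\le m\le n/J$, and all $n\times K$ matrices $X$ of rank $K$ with $\ell_{\max}\le\ell$.
\end{definition}

Several literatures bear on the inner minimum. For a single sketch, volume sampling achieves a relative variance of $(n-K+1)/(m-K+1)$; see \citet{ab} and \citet{dw}. This does not settle the case $J\ge2$, because the sketches compete for the same rows. \citet{bx} show that minimizing the trace of an inverse Gram matrix under general partition constraints is hard even to approximate. For $Jm=n$, \citet{ygsl} use $K\cR(X,\cS)$ as a measure of divergence between subsamples and compute its mean for Gaussian rows, taking the split as given. \citet{ew} solve a different minimax problem, in which one random embedding is chosen without seeing the data.

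The closest guarantees for arbitrary designs come from the solution of the Kadison--Singer problem by \citet{mss}. For a partition of all rows into two sets, the refinement in \citet{bcms} yields $\Gamma\preceq(1-4\ell)^{-2}I_K$ when $\ell<1/4$, and \citet{sy} determine the optimal universal constant in the two-set problem. These results concern extreme eigenvalues, while $\cR$ is a mean of eigenvalues. For small $\ell$, the bound just quoted is about $1+8\ell$, and (\ref{eq:main}) is about $1+\ell$.

\section{A Lower Bound for Pooled Estimators}

We want a bound that applies to more than the simple average. Some limit on the pooling rule is needed, since $\hat\beta$ can be recovered from the $\tilde\beta_j$ and the $J$ Gram matrices when $Jm=n$. We limit how much the rule knows about the design.

A \emph{rule} is a measurable function $f(\tilde\beta_1,\ldots,\tilde\beta_J,\zeta)$ with values in $\mathbb R^K$. Here $\zeta$ is an auxiliary variable, independent of the estimates, whose law does not depend on $(X,\cS,\beta)$. Under normality, $\zeta$ may contain the $J$ residual sums of squares. A \emph{menu} $\mathcal F$ is a finite set of rules fixed in advance. After seeing $X$, the researcher picks a split and a rule from the menu. This amounts to sending $\log_2|\mathcal F|$ bits about the design along with the estimates.

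\begin{theorem}\label{thm:lower}
Fix $J\ge2$, $0<\gamma<\phi\le1/J$ and $\eta\in(0,1)$. Let $n\to\infty$ with $K/n\to\gamma$, $m/n\to\phi$ and $Jm\le n$, and let $e\sim N(0,\sigma_e^2I_n)$. There is a constant $c_0>0$, depending only on $(J,\gamma,\phi,\eta)$, for which the following holds for all large $n$. For every menu with $\log|\mathcal F|\le c_0K^2$, there is a design $X$ such that
\begin{itemize}
\item[(i)] $X^TX=I_K$, $\ell_{\max}\le\gamma+\eta$, and every set of $m$ rows has rank $K$;
\item[(ii)] for every split and every $f\in\mathcal F$,
\[
\sup_\beta\frac{\E\|X(f-\beta)\|_2^2}{K\sigma_e^2}\ \ge\ (1-\eta)^2\,\frac{1-\gamma}{J(\phi-\gamma)} .
\]
\end{itemize}
Part (ii) also holds if the split and the rule are chosen at random, independently of $(e,\zeta)$.
\end{theorem}

The proof is in Appendix A. It takes $X$ to be a random matrix with orthonormal columns. For one split and one rule, the probability that $X$ allows them to beat the bound is at most $\exp(-2c_0K^2)$. There are at most $(J+1)^n$ splits, which is too few to exploit so rare an event.

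The Theorem covers the usual refinements of averaging. Weighting each coefficient by its estimated precision, or averaging $t$ statistics and inverting the result, requires $JK$ numbers about the design. If each is recorded to $O(\log K)$ bits, then $\log|\mathcal F|=O(K\log K)$.

The order $K^2$ cannot be raised. Let $Jm=n$. The designs in the proof satisfy $A_{S_j}\succeq\lambda I_K$ for a constant $\lambda>0$, and $\hat\beta=\sum_jA_{S_j}\tilde\beta_j$. For $j<J$, choose $W_j$ within $\tau<1$ of $A_{S_j}$ in spectral norm from a fixed net of at most $(3/\tau)^{K^2}$ matrices, and put $W_J=I_K-\sum_{j<J}W_j$. The difference between $\sum_jW_j\tilde\beta_j$ and $\hat\beta$ is uncorrelated with $\hat\beta$, so this rule has relative prediction error at most $1+J^2\tau^2/\lambda$. A quadratic communication threshold for one-round methods was found earlier by \citet{as}, for optimization problems whose local pieces are chosen by an adversary. In Theorem \ref{thm:lower} the researcher chooses the pieces.

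\section{Attaining the Bound}

\subsection{Joint Volume Sampling}

Consider drawing the whole split at once, with probability
\begin{equation}\label{eq:mu}
\mu(\cS)\ \propto\ \prod_{j=1}^J\det\big(X_{S_j}^TX_{S_j}\big)\ \propto\ \prod_{j=1}^J\det A_{S_j},
\end{equation}
where $X_S$ holds the rows of $X$ in $S$. We call this \emph{joint volume sampling}. It is the proportional volume sampling of \citet{nst}, applied to a block diagonal matrix. A split with a rank deficient sketch is never drawn.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions OLS and SPLIT hold, $\ell_{\max}\le\ell$, and $J\ell<1/2$. Then $\mu$ is well defined.
\begin{itemize}
\item[(i)] For every non-zero $K\times1$ vector $c$,
\[
\E_\mu\bigg[\frac{c^T\V(\bar\beta|\cS)c}{c^T\V(\hat\beta)c}\bigg]\le\frac{n-JK+1}{J(m-K+1)}\cdot\frac{1-J\ell}{1-2J\ell}.
\]
\item[(ii)] If $J\ell\le3/7$, then
\[
\E_\mu\big[\cR(X,\cS)\big]\le\frac{n-JK+1}{J(m-K+1)}\cdot\frac{1-\ell}{1-J\ell}.
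\]
\end{itemize}
\end{theorem}

The first factor in each bound is at most one when $Jm=n$. Part (ii) is the sharp statement. Part (i) has a larger constant, but it applies to each coefficient and each linear restriction.

The Theorem rests on four lemmas, the first three of which are proved in Appendix B. We begin by removing $m$ from the problem. Give each row an independent label $\pi(i)$, uniform on $\{1,\ldots,J\}$, and let $G_j=J\sum_{i:\pi(i)=j}u_iu_i^T$. Define a scalar $Z$ and, when $Z>0$, a positive semidefinite matrix $M$ by
\begin{equation}\label{eq:ZM}
Z=\E\prod_{j=1}^J\det G_j,\qquad M=\frac1Z\,\E\Big[\adj(G_1)\prod_{j=2}^J\det G_j\Big].
\end{equation}
Let $Z_k$ and $M_k$ be defined in the same way with row $k$ deleted and the other $u_i$ unchanged.

\begin{lemma}\label{lem:reduce}
If $Z>0$ and $K\le m\le n/J$, then $\mu$ is well defined and
\[
\E_\mu[\Gamma(\cS)]\preceq\frac{n-JK+1}{J(m-K+1)}\,M .
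\]
\end{lemma}

Bounding an inverse by a ratio of this kind is standard in optimal design; see \citet{nst} and \citet{lwz}. With one sketch, $M=I_K$. With several sketches we have no closed form, and the work lies in bounding $M$.

\begin{lemma}\label{lem:barrier}
If $J\ell<1/2$, then $Z$ and all $Z_k$ are positive, and
\[
M\preceq\frac{1-J\ell}{1-2J\ell}\,I_K,\qquad M_k\preceq\frac1{1-2J\ell}\,I_K .
\]
\end{lemma}

The proof adapts the multivariate barrier method of \citet{mss} to the lower end of the spectrum. Lemmas \ref{lem:reduce} and \ref{lem:barrier} give part (i) of Theorem \ref{thm:upper}.

\subsection{The Sharp Constant}

The barrier method does not deliver the constant in part (ii). We use it only to control a remainder in an exact leave-one-out identity. Let
\[
b(x)=\frac{1-x}{1-Jx},\qquad 0\le x<1/J .
\]

\begin{lemma}\label{lem:loo}
Suppose that $J\ell<1/2$. Put $w_k=(Z_k/Z)M_ku_k$ and $x_k=u_k^Tw_k$. Then $0\le x_k<1/J$, and there are symmetric matrices $N_k$ such that
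\begin{subequations}
\begin{gather}
\sum_{k=1}^nw_ku_k^T=I_K,\label{eq:dual}\\
Mu_k=b(x_k)w_k-N_ku_k,\label{eq:loo}\\
0\preceq N_k\preceq(J-1)x_kM_k .\label{eq:N}
\end{gather}
\end{subequations}
\end{lemma}

To see where the constant comes from, suppose that $N_k=0$, $w_k=u_k$ and $\ell_k=\ell$ for all $k$. Then (\ref{eq:loo}) says that $M=b(\ell)I_K$. In general there are two departures from this case. The matrix $N_k$ measures negative dependence between sketches, and its direct effect is to lower $\tr M$. But the $x_k$ can be uneven and can exceed $\ell$, which raises $\tr M$. The next Lemma shows that the net effect is never unfavorable.

\begin{lemma}\label{lem:trace}
If $J\ell\le3/7$, then $\tr M\le K\,b(\ell)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:trace}}
Let $\Delta=M-b(\ell)I_K$, $z_k=w_k-u_k$, and $d_k=u_k^Tz_k=x_k-\ell_k$. By (\ref{eq:dual}), $\sum_kz_ku_k^T=0$. Hence $\sum_kd_k=0$ and $\sum_kz_k^T\Delta u_k=0$. With $\nu=(J-1)\ell/(1-J\ell)^2$, we can therefore write
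\[
\tr\Delta=\sum_{k=1}^nu_k^T\Delta u_k=\sum_{k=1}^nT_k,\qquad
T_k=(u_k-z_k)^T\Delta u_k-\big(b(\ell)+\nu\big)d_k .
\]
We show that every $T_k$ is non-positive. If $u_k=0$, then $z_k=0$ and $T_k=0$. Otherwise, drop the index $k$ and write $s=\ell_k\in(0,\ell]$. By (\ref{eq:loo}), $\Delta u=b(x)z+(b(x)-b(\ell))u-Nu$, so
\begin{equation}\label{eq:T}
T=\underbrace{\big(b(x)-b(\ell)\big)s-\nu d}_{T'}\;+\;\underbrace{(z-u)^TNu}_{T''}\;-\;b(x)\|z\|_2^2 .
\end{equation}

Consider $T'$. Since $b(x)-b(\ell)=(J-1)(x-\ell)/[(1-Jx)(1-J\ell)]$ and $d=x-s$,
\[
T'=\frac{J-1}{(1-J\ell)^2}\cdot\frac{Js^2(x-\ell)^2-sx(\ell-s)(1-Jx)}{s(1-Jx)} .
\]
The last numerator satisfies the identity
\[
Js^2(x-\ell)^2-sx(\ell-s)(1-Jx)=J\ell^2(x-s)^2-x(\ell-s)\big[s(1-2J\ell)+J\ell x\big].
\]
The subtracted term on the right is non-negative, and $(x-s)^2=(u^Tz)^2\le s\|z\|_2^2$. Thus
\[
T'\le\frac{J(J-1)\ell^2}{(1-J\ell)^2}\cdot\frac{\|z\|_2^2}{1-Jx}.
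\]

For $T''$, complete the square and apply (\ref{eq:N}) and Lemma \ref{lem:barrier}:
\[
T''=\tfrac14z^TNz-\big(u-\tfrac12z\big)^TN\big(u-\tfrac12z\big)\le\frac{(J-1)x}{4(1-2J\ell)}\|z\|_2^2 .
\]
Substitute both bounds in (\ref{eq:T}), and use $x(1-Jx)\le1/(4J)$ and $1-x\ge(J-1)/J$. This gives
\[
T\le\frac{J-1}{J}\cdot\frac{\|z\|_2^2}{1-Jx}\bigg[\Big(\frac{J\ell}{1-J\ell}\Big)^2+\frac1{16(1-2J\ell)}-1\bigg].
\]
The bracket increases with $J\ell$. At $J\ell=3/7$ it equals $\frac9{16}+\frac7{16}-1=0$. \QED

\medskip
Lemmas \ref{lem:reduce} and \ref{lem:trace} give part (ii) of Theorem \ref{thm:upper}.

\subsection{The Worst-Case Cost}

The two bounds can now be compared. Let $\ell<\phi\le m/n$, so that $K\le n\ell<m$. The ratio $(n-Jk)/(m-k)=J+(n-Jm)/(m-k)$ exceeds one and is non-decreasing in $k<m$. Hence
\[
\frac{n-JK+1}{m-K+1}\le\frac{n-JK}{m-K}\le\frac{n(1-J\ell)}{m-n\ell}\le\frac{1-J\ell}{\phi-\ell}.
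\]
If $J\ell\le3/7$, Theorem \ref{thm:upper}(ii) then provides a split with $\cR(X,\cS)\le(1-\ell)/[J(\phi-\ell)]$.

In the other direction, apply Theorem \ref{thm:lower} to the menu that contains only the average, with $n$ a multiple of $J$ and $m=\lceil\phi n\rceil$. Normality is immaterial here because $\cR$ depends only on $X$ and $\cS$. Take $\gamma<\min(\ell,\phi)$ and $\eta\le\ell-\gamma$. Letting $\eta\downarrow0$ and then $\gamma\uparrow\min(\ell,\phi)$ yields our main result.

\begin{theorem}\label{thm:exact}
Let $J\ge2$, $0<\phi\le1/J$ and $0<\ell<1$. If $\ell\ge\phi$, then $\cR^*(J,\phi,\ell)=\infty$. If $\ell<\phi$, then
\[
\cR^*(J,\phi,\ell)\ \ge\ \frac{1-\ell}{J(\phi-\ell)},
\]
with equality whenever $J\ell\le3/7$.
\end{theorem}

If the sketches together use at most three sevenths of the rows, then $\ell<\phi$ implies $J\ell<3/7$, and the Theorem determines $\cR^*$ for every $\ell$. When all leverage scores equal $K/n$, the bound is $(n-K)/[J(m-K)]$. This is essentially the single-sketch guarantee of volume sampling divided by $J$, so requiring the sketches to be disjoint costs almost nothing in that case.

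The case $\phi=1/J$ can be stated without reference to regression. If $\sum_iu_iu_i^T=I_K$ and $\|u_i\|_2^2\le\ell\le3/(7J)$, the vectors can be partitioned into $J$ sets with
\[
\frac1{JK}\sum_{j=1}^J\tr\big[(JA_{S_j})^{-1}\big]\le\frac{1-\ell}{1-J\ell},
\]
and no smaller function of $(J,\ell)$ will do.\footnote{If $J$ does not divide $n$, add zero vectors before applying Theorem \ref{thm:upper}.} This is an exact trace counterpart of the partition theorem in \citet{mss}.

\section{The Choice of $m$ and $J$}

\citet{leeng} argue that the sketch size should be set by a statistical target. Suppose that the target is a relative prediction error of at most $\bar\cR$. Counting only the sample size effect suggests $m=n/(J\bar\cR)$. Inverting Theorem \ref{thm:exact} gives the correction.

\begin{proposition}\label{prop:m}
Suppose that Assumptions OLS and SPLIT hold and $J\ell\le3/7$. Let
\[
m^*=n\ell+\frac{n(1-\ell)}{J\bar\cR}.
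\]
If $m\ge m^*$, every design with $\ell_{\max}\le\ell$ has a split with $\cR(X,\cS)\le\bar\cR$. For any $\phi\in(0,1/J]$ with $\phi<m^*/n$, there are arbitrarily large designs with $\ell_{\max}\le\ell$ on which no split into sketches of $\lceil\phi n\rceil$ rows meets the target.
\end{proposition}

Leverage thus enters as an additive charge of $n\ell$ rows per sketch. In (\ref{eq:LNm}), the same quantity is multiplied by $6\varepsilon_\sigma^{-2}\log(2JK/\delta_\sigma)$.

When all rows are used, the question becomes how many sketches can be afforded. A relative variance of $1/(1-\varepsilon_\sigma)$ is attained on average over directions if $J\le1+\varepsilon_\sigma(1-\ell)/\ell$ and $J\ell\le3/7$. By Theorem \ref{thm:upper}(i), it is attained for each $c$, in expectation over the split, if $J\le\varepsilon_\sigma/[(1+\varepsilon_\sigma)\ell]$. The table gives the largest $J$ allowed by each condition when $K=10$, $\ell=10^{-5}$ and $\delta_\sigma=0.05$, ignoring divisibility of $n$ by $J$.

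\begin{center}
\begin{tabular}{l|rrr}\hline
 & $\varepsilon_\sigma=0.05$ & $\varepsilon_\sigma=0.1$ & $\varepsilon_\sigma=0.2$\\ \hline
Condition (\ref{eq:LNm}) & 5 & 18 & 65\\
Theorem \ref{thm:upper}(i) & 4{,}761 & 9{,}090 & 16{,}666\\
Theorem \ref{thm:upper}(ii) & 5{,}000 & 10{,}000 & 20{,}000\\ \hline
\end{tabular}
\end{center}

The first row is a stronger kind of guarantee: it holds for all $c$ at once with probability $0.95$, and it needs only uniform sampling. The last row is the limit for any guarantee based on $J$ and $\ell$ alone.

Joint volume sampling can be implemented as follows. Draw $J$ independent sets of $K$ rows by ordinary volume sampling, and start again if any two overlap. Then fill each set up to $m$ rows uniformly from the unused rows. By the Cauchy--Binet formula, the result has law (\ref{eq:mu}). A volume sample of size $K$ contains row $i$ with probability $\ell_i$, so an attempt succeeds with probability at least $1-\binom J2K\ell$. Few attempts are needed when $J^2K\ell\le1$. For values of $J$ as large as those in the last two rows of the table we know of no fast method, and Theorem \ref{thm:upper} should be read as an existence result.

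\section{Concluding Remarks}

We have asked how far the efficiency guarantee for pooled sketches can be improved in a homoskedastic regression. There are three findings.
\begin{enumerate}
\item In the worst case, no choice of sketches brings the sketching error below $(1-\ell)/(1-n\ell/m)$, and the error is unbounded if $m\le n\ell$.
\item Under normal errors, nonlinear pooling does not lower this bound unless of order $K^2$ bits about the design are supplied.
\item If $J\ell\le3/7$ and $m>n\ell$, every design has a split on which the simple average meets the bound.
\end{enumerate}

Some questions remain. The number $3/7$ comes from the last step in the proof of Lemma \ref{lem:trace}, and we do not know $\cR^*$ when $3/7<J\ell<J\phi$. Our exact value also concerns the average over directions. For the least favorable $c$ and a random split of all rows, we have only placed the worst-case relative variance between $(1-\ell)/(1-J\ell)$ and $(1-J\ell)/(1-2J\ell)$, for $J\ell<1/2$. For applied work, the most useful next step would be a fast algorithm that attains the bound when $J$ is large.

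\newpage
\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:lower}}

By rescaling, we may take $\sigma_e=1$. Put $v=(1-\gamma)/(\phi-\gamma)$. The positive constants $\lambda,c_1,c_2$ below depend only on $(J,\gamma,\phi,\eta)$. Statements are for large $n$, with a threshold that does not depend on the split or the rule.

Let $Y$ be an $n\times K$ matrix of independent standard normals, and take $X=U=Y(Y^TY)^{-1/2}$. This matrix has the law of the first $K$ columns of a uniformly distributed element of $SO(n)$. By \citet[Theorem 5.17]{meckes}, every function $F$ that is 1-Lipschitz in the Frobenius norm satisfies
\begin{equation}\label{eq:conc}
P\big(F(U)\ge\E F(U)+t\big)\le\exp\big(-(n-2)t^2/24\big),\qquad t\ge0 .
\end{equation}

\paragraph{Step 1: Regular designs.}
The function $\|u_i\|_2$ is 1-Lipschitz with mean at most $\sqrt{K/n}$. By (\ref{eq:conc}) and a union bound, $P(\ell_{\max}\le\gamma+\eta)\to1$.

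Next we show that all sketches are well conditioned, by a union bound of the kind used in \citet{fm}. Proposition 10.4 of \citet{hmt} implies that, for $|S|=m\ge K+4$ and $t\ge1$,
\[
P\Big(\sigma_{\min}(Y_S)\le\frac{m-K+1}{3t\sqrt m}\Big)\le t^{-(m-K+1)} .
\]
We have $m-K+1\ge(\phi-\gamma)n/2$. With $t=4^{2/(\phi-\gamma)}$ the right side is at most $4^{-n}$, and there are at most $2^n$ sets $S$. Also, $\sigma_{\min}(U_S)\ge\sigma_{\min}(Y_S)/\|Y\|_2$ and $P(\|Y\|_2\le3\sqrt n)\to1$. Thus, with $\lambda=[(\phi-\gamma)/(18t)]^2$, the set
\[
\mathcal G=\big\{U:\ \ell_{\max}\le\gamma+\eta,\ \ A_S\succeq\lambda I_K\text{ whenever }|S|=m\big\}
\]
has probability tending to one. Every $U\in\mathcal G$ satisfies part (i) of the Theorem.

Finally, for one fixed $S$ of size $m$,
\[
\tr A_S^{-1}=K+\tr\big[Y_{S^c}(Y_S^TY_S)^{-1}Y_{S^c}^T\big].
\]
Given $Y_S$, the last term has mean $(n-m)\tr[(Y_S^TY_S)^{-1}]$ and variance $2(n-m)\tr[(Y_S^TY_S)^{-2}]=O_p(1)$. The Marchenko--Pastur law and the bound on $\sigma_{\min}(Y_S)$ give $\tr[(Y_S^TY_S)^{-1}]\to\gamma/(\phi-\gamma)$ in probability. Hence, as in \citet{ds},
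\begin{equation}\label{eq:v}
K^{-1}\tr A_S^{-1}\to1+\frac{1-\phi}{\phi-\gamma}=v\quad\text{in probability.}
\end{equation}

\paragraph{Step 2: From risk to a probability of success.}
In Steps 2 to 4, fix a split and a rule $f$, and write $A_j=A_{S_j}$. Given $U\in\mathcal G$, the errors $\xi_j=\tilde\beta_j-\beta$ are independent $N(0,A_j^{-1})$ vectors. Let $\bar\xi$ be their average, let $\delta_j=\xi_j-\bar\xi$, and define
\[
h(\delta,a,\zeta)=f(a+\delta_1,\ldots,a+\delta_J,\zeta)-a,\qquad a\in\mathbb R^K .
\]
The estimation error is then $f-\beta=\bar\xi+h(\delta,\beta+\bar\xi,\zeta)$. Let $L=K/(\eta\sqrt\lambda)$ and $\varrho^2=(1-\eta)vK/J$. With $a$ uniform on $[-L,L]^K$ and independent of everything else, define
\[
p(U)=P\big(\|\bar\xi+h(\delta,a,\zeta)\|_2\le\varrho\ \big|\ U\big),\qquad
\mathcal A=\{U\in\mathcal G:\ p(U)\ge\eta/2\}.
\]

Now give $\beta$ the uniform prior on the same cube. Given the errors, $\beta+\bar\xi$ is uniform on a shifted cube. Replacing it by $a$ therefore changes any probability by at most $\E\|\bar\xi\|_1/(2L)\le K/(2L\sqrt\lambda)=\eta/2$. For $U\in\mathcal G\setminus\mathcal A$ it follows that $P(\|f-\beta\|_2\le\varrho\mid U)<\eta$. The risk averaged over the prior then satisfies
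\begin{equation}\label{eq:bayes}
\E\big[\|f-\beta\|_2^2\ \big|\ U\big]\ge(1-\eta)\varrho^2=(1-\eta)^2vK/J .
\end{equation}
It remains to show that $\mathcal A$ is very small.

\paragraph{Step 3: Success is rare on at least half of the designs.}
Let $\mathcal G'$ be the part of $\mathcal G$ on which $\tr A_j^{-1}\ge(1-\eta/4)vK$ for all $j$. By (\ref{eq:v}), $P(\mathcal G')\to1$. In this step, draw $U$ conditionally on $\mathcal G'$, and let $\Xi=[\xi_1,\ldots,\xi_J]$.

Given $U$, each entry of $\Xi^T\Xi$ is a quadratic form in at most $2K$ standard normals, with a matrix of spectral norm at most $1/\lambda$. By Bernstein's inequality, all $J^2$ entries lie within $\eta vK/(4J)$ of their means, except with a probability that is exponentially small in $K$ uniformly over $\mathcal G'$. The mean of $\Xi^T\Xi$ is diagonal with entries $\tr A_j^{-1}$. Outside the exceptional event, the smallest eigenvalue of $\Xi^T\Xi$ is thus at least $(1-\eta/2)vK$.

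Let $\mathcal L$ be the orthogonal complement of the span of $\delta_1,\ldots,\delta_J$. It has dimension $K-J+1$ almost surely. Let $\xi^\perp$ be the projection of $\bar\xi$ on $\mathcal L$, and let $r=\|\xi^\perp\|_2$. Outside the exceptional event,
\begin{equation}\label{eq:r}
r^2=\min_{\omega_1+\cdots+\omega_J=1}\|\Xi\omega\|_2^2\ge(1-\eta/2)vK/J .
\end{equation}
The law of $U$ and the set $\mathcal G'$ are invariant under $U\mapsto UO$ for orthogonal $O$. So the law of $\Xi$ is invariant under $\Xi\mapsto O^T\Xi$. Given $(\delta,r,a,\zeta)$, the vector $\xi^\perp$ is therefore uniform on the sphere of radius $r$ in $\mathcal L$.

Let $q$ be the projection of $-h(\delta,a,\zeta)$ on $\mathcal L$. Success requires $\|\xi^\perp-q\|_2\le\varrho$. When (\ref{eq:r}) holds, this forces $q\neq0$ and
\[
2q^T\xi^\perp\ge r^2-\varrho^2+\|q\|_2^2\ge2\|q\|_2\sqrt{r^2-\varrho^2}\ge2\|q\|_2\,r\sqrt{\eta/2}.
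\]
A uniform unit vector in $d$ dimensions has inner product at least $t$ with a given unit vector with probability at most $\exp(-dt^2/2)$ \citep[Lemma 2.2]{ball}. The conditional probability of success is thus at most $\exp(-(K-J+1)\eta/4)$. Adding the exceptional event gives $\E[p(U)\mid\mathcal G']\le\exp(-c_1K)$. By Markov's inequality, the set
\[
\mathcal B=\{U\in\mathcal G:\ p(U)\le4\exp(-c_1K)\}
\]
has unconditional probability at least $\frac34P(\mathcal G')\ge\frac12$.

\paragraph{Step 4: The sets $\mathcal A$ and $\mathcal B$ are far apart.}
This step follows the pattern of the blowing-up arguments of information theory \citep{agk}. Take $U\in\mathcal A$ and $U'\in\mathcal B$, with Gram matrices $A_j$ and $A_j'$. Let $\theta$ range over the eigenvalues of the $J$ matrices $A_j^{-1/2}A_j'A_j^{-1/2}$. Since $\lambda I_K\preceq A_j'$ and $A_j\preceq I_K$, each $\theta$ is at least $\lambda$. The Kullback--Leibler divergence of the law of $\Xi$ under $U$ from its law under $U'$ is
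\[
\frac12\sum_\theta(\theta-1-\log\theta)\le\frac12\sum_\theta\frac{(\theta-1)^2}{\theta}
\le\frac1{2\lambda^3}\sum_{j=1}^J\|A_j-A_j'\|_F^2\le\frac2{\lambda^3}\|U-U'\|_F^2 .
\]
The last inequality uses $\|A_j-A_j'\|_F\le2\|U_{S_j}-U'_{S_j}\|_F$ and the disjointness of the sketches. By the data processing inequality, the same divergence is at least
\[
p(U)\log\frac1{p(U')}-\log2\ \ge\ \frac\eta2(c_1K-\log4)-\log2 .
\]
Hence $\|U-U'\|_F^2\ge c_2K$.

Let $F$ be the Frobenius distance to $\mathcal B$. Since $P(F=0)\ge1/2$, applying (\ref{eq:conc}) to $-F$ shows that $\E F\le1$. Applying it to $F$ then gives, with $c_0=c_2/100$,
\[
P(\mathcal A)\le\exp\big(-(n-2)(\sqrt{c_2K}-1)^2/24\big)\le\exp(-2c_0K^2).
\]

\paragraph{Step 5: Union bound.}
There are at most $(J+1)^n\exp(c_0K^2)$ pairs of a split and a rule. Since $K/n\to\gamma>0$, the union of their sets $\mathcal A$ has probability tending to zero. Some $U\in\mathcal G$ lies outside this union, and (\ref{eq:bayes}) holds for all pairs on that design. The prior is the same for all pairs, so (\ref{eq:bayes}) also holds for a random choice among them. Finally, $\|X(f-\beta)\|_2=\|f-\beta\|_2$, and the supremum over $\beta$ is at least the average over the prior. \QED

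\section{Proofs of Lemmas \ref{lem:reduce} to \ref{lem:loo}}

\paragraph{Proof of Lemma \ref{lem:reduce}}
The Cauchy--Binet formula, applied to the determinant and to each cofactor, gives
\[
\det A_S=\sum_{B\subseteq S,\,|B|=K}\det A_B,\qquad
\adj A_S=\sum_{B\subseteq S,\,|B|=K-1}\adj A_B .
\]
Let $D=\sum\prod_j\det A_{B_j}$, where the sum is over disjoint sets $B_1,\ldots,B_J$ of size $K$. Let $D'=\sum\adj(A_{B_1})\prod_{j\ge2}\det A_{B_j}$, where $B_1$ now has size $K-1$. Under independent labels, $k$ given rows receive prescribed labels with probability $J^{-k}$. This cancels the factors of $J$ in the $G_j$, so $Z=D$ and $ZM=D'$.

Let $\E_0$ denote expectation over a uniformly drawn split, and write $(n)_k=n(n-1)\cdots(n-k+1)$. Disjoint sets $B_j$ of sizes $k_j$ satisfy $B_j\subseteq S_j$ for all $j$ with probability $\prod_j(m)_{k_j}/(n)_{k_1+\cdots+k_J}$. Hence
\[
\E_0\prod_j\det A_{S_j}=\frac{[(m)_K]^J}{(n)_{JK}}Z,\qquad
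\E_0\Big[\adj(A_{S_1})\prod_{j\ge2}\det A_{S_j}\Big]=\frac{(m)_{K-1}[(m)_K]^{J-1}}{(n)_{JK-1}}ZM .
\]
The first quantity is positive, so $\mu$ is well defined. The second divided by the first is $\frac{n-JK+1}{m-K+1}M$. This ratio equals $\E_\mu[A_{S_1}^{-1}]$ plus positive semidefinite terms from splits with $A_{S_1}$ singular. The Lemma follows because $\mu$ is symmetric in the $J$ sketches. \QED

\bigskip
The other two proofs use stable polynomials. A real polynomial is \emph{stable} if it does not vanish when all its arguments have positive imaginary part. We need three standard facts; see \citet{bb} and \citet{mss}.
\begin{itemize}
\item[(S1)] If $H$ is symmetric and the $C_i$ are positive semidefinite, $\det(H+\sum_is_iC_i)$ is stable or identically zero.
\item[(S2)] Fixing a variable of a stable polynomial at a real value leaves it stable or identically zero.
\item[(S3)] If $g$ is stable, so is $g+\partial_sg$.\footnote{When all arguments have positive imaginary part, $\partial_sg/g$ is a sum of terms $1/(s-s_0)$ with $\operatorname{Im}s_0\le0$. It is zero or has negative imaginary part, so it differs from $-1$.}
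\end{itemize}
For $T\subseteq[n]$ and symmetric matrices $H_1,\ldots,H_J$, let
\[
F_T(H_1,\ldots,H_J)=\E\prod_{j=1}^J\det\Big(H_j+J\sum_{i\in T:\,\pi(i)=j}u_iu_i^T\Big).
\]
A determinant is affine along a rank one direction. For $k\notin T$, averaging over $\pi(k)$ therefore gives
\begin{equation}\label{eq:rec}
F_{T\cup\{k\}}(H_1,\ldots,H_J)=(1+\partial_s)F_T\big(H_1+su_ku_k^T,\ldots,H_J+su_ku_k^T\big)\Big|_{s=0}.
\end{equation}

\begin{lemma}\label{lem:pf}
Let $H_j,C_j,B_j$ be positive semidefinite for $j=1,\ldots,J$, and let
\[
g(s,t)=F_T(H_1+sC_1+tB_1,\ldots,H_J+sC_J+tB_J).
\]
If $g(0,0)>0$, there are finitely many $a_l>0$, and coefficients $\alpha_0\ge0$ and $\alpha_l\ge0$, such that
\[
g(s,0)=g(0,0)\prod_l(1+a_ls),\qquad
\psi(s):=\frac{\partial_tg(s,0)}{g(s,0)}=\alpha_0+\sum_l\frac{\alpha_l}{1+a_ls}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:pf}}
By (\ref{eq:rec}), $g$ is obtained from $\prod_j\det(H_j+sC_j+tB_j+\sum_{i\in T}s_iu_iu_i^T)$ by applying each $1+\partial_{s_i}$ and then setting $s_i=0$. Facts (S1) to (S3) show that $g(s,t)$ and $g(s,0)$ are stable. In particular, $g(s,0)$ has only real roots. On $s,t\ge0$, the function $g$ is non-decreasing in each argument, because the determinant is monotone on positive semidefinite matrices. So the roots of $g(s,0)$ are negative, which gives the product formula, and $\psi\ge0$ on $[0,\infty)$.

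Fix $s$ with $\operatorname{Im}s>0$. The roots $t_0$ of $t\mapsto g(s,t)$ are non-zero and have $\operatorname{Im}t_0\le0$. Thus $\psi(s)=-\sum1/t_0$ has non-positive imaginary part. A real rational function with this property has the form $\alpha_0-\alpha's+\sum_pr_p/(s-p)$, with $\alpha'\ge0$, real poles $p$, and $r_p>0$. The poles are among the points $-1/a_l$. Non-negativity on $[0,\infty)$ forces $\alpha'=0$ and $\alpha_0\ge0$. \QED

\paragraph{Proof of Lemma \ref{lem:barrier}}
Write $\kappa=J\ell$ and $\tau=(1-2\kappa)/(1-\kappa)$. Let $f_T(H)=F_T(H,\ldots,H)$ and $H_T=\tau\sum_{i\notin T}u_iu_i^T$. We prove by induction on $|T|$ that
\begin{equation}\label{eq:inv}
f_T(H_T)>0\quad\text{and}\quad\partial_t\log f_T(H_T+tB)\big|_{t=0}\le\frac{J\tr B}{\tau}\quad\text{for all }B\succeq0 .
\end{equation}
For $T=\emptyset$ we have $H_T=\tau I_K$ and $f_T(H)=(\det H)^J$, so (\ref{eq:inv}) holds.

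Suppose that (\ref{eq:inv}) holds for $T$. Take $k\notin T$ and $B\succeq0$, and put $T'=T\cup\{k\}$. Apply Lemma \ref{lem:pf} to $g(s,t)=f_T(H_T+su_ku_k^T+tB)$. Using (\ref{eq:inv}) in the directions $u_ku_k^T$ and $B$,
\begin{equation}\label{eq:al}
\sum_l\tau a_l\le\kappa<1,\qquad\psi(0)\le J\tr B/\tau .
\end{equation}
In particular, $g(-\tau,0)>0$. Let $\omega_l=a_l/(1-\tau a_l)$ and $\Omega=\sum_l\omega_l$, which is the value of $\partial_sg/g$ at $(-\tau,0)$. By (\ref{eq:al}),
\begin{equation}\label{eq:Om}
\tau(1+\Omega)\le\tau+\frac\kappa{1-\kappa}=1 .
\end{equation}
Since $H_{T'}=H_T-\tau u_ku_k^T$, (\ref{eq:rec}) gives $f_{T'}(H_{T'}+tB)=(g+\partial_sg)(-\tau,t)$. At $t=0$ this equals $g(-\tau,0)(1+\Omega)>0$. Using $1/(1-\tau a_l)=1+\tau\omega_l$, its logarithmic derivative in $t$ at zero is
\begin{align*}
\psi(-\tau)+\frac{\psi'(-\tau)}{1+\Omega}
&=\alpha_0+\sum_l\alpha_l(1+\tau\omega_l)\Big(1-\frac{\omega_l}{1+\Omega}\Big)\\
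&\le\alpha_0+\sum_l\alpha_l(1+\tau\omega_l)(1-\tau\omega_l)\ \le\ \psi(0),
\end{align*}
where the first inequality follows from (\ref{eq:Om}). This proves (\ref{eq:inv}) for $T'$.

For $T=[n]$ we have $H_T=0$ and $f_T(0)=Z$. By Jacobi's formula and symmetry among the labels, the derivative in (\ref{eq:inv}) is $J\tr(MB)$. Thus $Z>0$ and $M\preceq I_K/\tau$.

For $T=[n]\setminus\{k\}$, the function $g$ above satisfies $g(-\tau,t)=f_T(tB)$. So $Z_k=g(-\tau,0)>0$, and by (\ref{eq:al}),
\[
J\tr(M_kB)=\psi(-\tau)\le\frac{\psi(0)}{1-\kappa}\le\frac{J\tr B}{1-2\kappa}.
\]
This holds for all $B\succeq0$, which is the bound on $M_k$. \QED

\paragraph{Proof of Lemma \ref{lem:loo}}
Fix $k$, write $u=u_k$, and let $G_j'$ be $G_j$ with row $k$ deleted. We use the identities
\[
\det(G+Juu^T)=\det G+Ju^T\adj(G)u,\qquad\adj(G+Juu^T)\,u=\adj(G)\,u .
\]
They follow from the rank one update formulas when $G$ is positive definite, and extend to $G\succeq0$ by continuity. Define
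\[
h=u^TM_ku,\qquad
Q=\frac1{Z_k}\E\Big[\adj(G_1')\,\big(u^T\adj(G_2')u\big)\prod_{j\ge3}\det G_j'\Big]\succeq0 .
\]
Averaging over $\pi(k)$ in (\ref{eq:ZM}), and using symmetry among the labels, gives
\begin{equation}\label{eq:cav}
Z=Z_k(1+Jh),\qquad ZMu=Z_k\big[M_k+(J-1)Q\big]u .
\end{equation}
Hence $w_k=M_ku/(1+Jh)$ and $x_k=h/(1+Jh)\in[0,1/J)$. It follows that $b(x_k)=1+(J-1)h$. The second equation in (\ref{eq:cav}) is then (\ref{eq:loo}) with
\[
N_k=\frac{J-1}{1+Jh}\,(hM_k-Q).
\]

The upper bound in (\ref{eq:N}) follows from $Q\succeq0$. For the lower bound, take $B\succeq0$ and apply Lemma \ref{lem:pf} to $g(s,t)=F_{[n]\setminus\{k\}}(tB,suu^T,0,\ldots,0)$. Here
\[
\psi(s)=\frac{\tr(M_kB)+s\tr(QB)}{1+hs},
\]
and Lemma \ref{lem:pf} implies $\psi'(0)\le0$. So $\tr(QB)\le h\tr(M_kB)$ for all $B\succeq0$, which means $N_k\succeq0$.

Finally, multiply $\det(G_1)I_K=\adj(G_1)G_1$ by $\prod_{j\ge2}\det G_j$ and take expectations:
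\[
ZI_K=\sum_{k=1}^n\E\Big[J\,1\{\pi(k)=1\}\adj(G_1)u_ku_k^T\prod_{j\ge2}\det G_j\Big]=\sum_{k=1}^nZ_kM_ku_ku_k^T .
\]
The last equality holds because $\pi(k)=1$ has probability $1/J$, and on this event row $k$ can be deleted without changing $\adj(G_1)u_k$ or any $G_j$ with $j\ge2$. Dividing by $Z$ gives (\ref{eq:dual}). \QED

\end{document}
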